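\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Lm}{\mathrm{L}^\alpha}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\imagi}{\mathsf{i}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Algorithmic Stability of Heavy-Tailed SGD on Least Squares:\\
A Short Proof with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj, Barsbey, G\"urb\"uzbalaban, Zhu and \c{S}im\c{s}ekli modeled heavy-tailed
stochastic gradient descent (SGD) on least squares by an $\alpha$-stable
Ornstein--Uhlenbeck process, and studied its uniform stability for the losses
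$|\theta^\top x|^p$ by Fourier inversion. We give a short proof of their main
theorem. The prediction $\theta^\top x$ is a scalar stable variable, so only its
scale matters, and one differentiation shows that replacing a data point changes
this scale by a factor $1+O(1/n)$. In every dimension we obtain (i) instability
for $\alpha<2$ and $p\ge\alpha$; (ii) their upper bound for $p<\alpha$, improved
by the factor $\alpha/2$, together with its threshold of monotonicity; and (iii)
a lower bound that asymptotically matches the improved bound, constant included.
In the Gaussian case $\alpha=p=2$, the published constant turns out to be too
small by a factor $\pi$, and we prove the bound with the optimal constant.
\end{abstract}

\section{Introduction}

A learning algorithm sees a sample $X=\{x_1,\dots,x_n\}$ from a distribution
$P_X$ and is judged on fresh data. Its \emph{generalization error} is the
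difference between the two risks
\[
F(\theta):=\E_{x\sim P_X}[f(\theta,x)],\qquad
\hat F(\theta,X):=\frac1n\sum_{i=1}^n f(\theta,x_i)
\]
at its output $\theta\in\rset^d$. Algorithmic stability \cite{BE,HRS} controls
this error by the effect that a single training point has on the expected loss.

The iterates of SGD can develop heavy tails \cite{GSZ,HM}, and such tails have
been connected to generalization \cite{SSDE,Barsbey}. To make the connection
explicit, Raj et al.\ \cite{Raj} took the quadratic problem and replaced SGD by
the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\rmd\theta_t=-A\theta_t\,\rmd t+\rmd\Lm_t,\qquad
A:=\frac1n\sum_{i=1}^n x_ix_i^\top,
\end{equation}
driven by an $\alpha$-stable L\'evy process. Their main result
\cite[Theorem~5]{Raj}, whose one-dimensional version is \cite[Theorem~4]{Raj},
concerns a stationary sample of \eqref{eq:sde} and the loss $|\theta^\top x|^p$.
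For $\alpha<2$, it says that stability holds precisely when $p<\alpha$, with an
explicit bound that is tight in $\alpha$ and need not be monotone in $\alpha$.
Their argument estimates the difference of two characteristic functions on
$\rset^d$ and integrates it against the distributional Fourier transform of the
loss. Tightness is treated separately, through an alternating series.

Subsequent studies turned to Wasserstein distances. They cover general losses
\cite{RZGS}, SGD viewed as a perturbed Markov chain \cite{ZGRS}, and momentum
\cite{Dang}. The closest to our setting is that of Dang et al.\
\cite[Theorem~6]{Dang}, who treat \eqref{eq:sde} by a coupling argument. Their
estimate contains the dimension and an unspecified constant, and it is applied to
Lipschitz losses. These results do not recover the explicit bound of \cite{Raj},
and we know of no other proof of it.

In this paper we prove the theorem by comparing two numbers: the scales of the
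predictions made from two neighboring datasets. We contribute the following.
\begin{itemize}[itemsep=0pt,topsep=2pt,leftmargin=*]
\item We bound the \emph{relative} change of the scale (Lemma~\ref{lem:key}).
This is the only estimate on matrices that we need, and its proof takes a few
lines. Bernoulli's inequality turns it into the stability bound.
\item We obtain tightness from the mean value theorem. The lower bound also shows
that our constants are optimal, and that the constant printed in \cite{Raj} for
$\alpha=p=2$ must be multiplied by $\pi$.
\item We prove instability for $\alpha<2$ and $p\ge\alpha$ under every coupling
of the two runs.
\end{itemize}
One argument serves all dimensions, and it uses no Fourier inversion, generalized
functions or series. The Appendix contains the complete proofs, none of which
relies on a result of \cite{Raj}.

\section{Notation and Background}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator
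norm, $e_1,\dots,e_d$ for the standard basis, and $\phi=\Gamma'/\Gamma$ for the
digamma function, which increases on $(0,\infty)$. For a symmetric matrix,
$A\succeq\lambda I$ means that all eigenvalues are at least $\lambda$; then
$\|e^{-tA}\|\le e^{-\lambda t}$ for $t\ge0$. Throughout, $\alpha,p\in[1,2]$.

\paragraph{$\alpha$-stable distributions.}
Let $Z$ be the real random variable with $\E[e^{\imagi uZ}]=e^{-|u|^\alpha}$, and
put $m_{p,\alpha}:=\E|Z|^p$. If $\alpha=2$, then $Z$ is Gaussian and $m_{2,2}=2$.
If $\alpha<2$ and $p\ge\alpha$, then $m_{p,\alpha}=\infty$. In the remaining case,
\begin{equation}\label{eq:moment}
m_{p,\alpha}=\frac2\pi\,\Gamma(p)\cos\Big(\frac{(p-1)\pi}{2}\Big)
\Gamma\Big(1-\frac p\alpha\Big),\qquad p<\alpha.
\end{equation}
These facts are classical \cite{SS,ST}; Appendix~\ref{ap:moment} recalls why they
hold.

\paragraph{L\'evy processes.}
The noise $\Lm_t\in\rset^d$ starts at $0$ and has independent increments with
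$\E[e^{\imagi y^\top(\Lm_t-\Lm_s)}]=e^{-(t-s)\|y\|^\alpha}$ for $t>s$. For a
continuous deterministic $g:[0,t]\to\rset^d$, it follows that
\begin{equation}\label{eq:integral}
\E\exp\Big(\imagi\int_0^t g(s)^\top\rmd\Lm_s\Big)
=\exp\Big(-\int_0^t\|g(s)\|^\alpha\,\rmd s\Big).
\end{equation}
Indeed, independence gives this for step functions, and the stochastic integral
is the limit in probability of its Riemann sums.

\paragraph{Algorithmic stability and generalization.}
Data points lie in the ball $\|x\|\le R$, and the loss is
$f(\theta,x):=|\theta^\top x|^p$. We write $X\cong\hat X$ when $\hat X$ is
obtained from $X$ by replacing one point $x_i$ by $\tilde x_i$. Let $A,\hat A$ be
the corresponding matrices in \eqref{eq:sde}, and let $\theta,\hat\theta$ be
samples from the two stationary laws, coupled in any way.

\begin{definition}[cf.\ {\cite[Definition~2.1]{HRS}}]
For $X\cong\hat X$, let
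\[
\varepsilon(X,\hat X):=\sup_{\|x\|\le R}
\big|\E\big[f(\theta,x)-f(\hat\theta,x)\big]\big|,
\]
with the value $\infty$ if one of these differences is not integrable. The
uniform stability $\varepsilon_{\mathrm{stab}}$ is the supremum of
$\varepsilon(X,\hat X)$ over the pairs under consideration.
\end{definition}

A bound valid for all pairs also bounds the expected generalization error
\cite[Theorem~2.2]{HRS}. The pairs considered in \cite{Raj} are those for which
\begin{equation}\label{eq:H}
A\succeq\smin I,\qquad \hat A\succeq\smin I,\qquad
\|x_ix_i^\top-\tilde x_i\tilde x_i^\top\|\le2\sigma, \tag{H}
\end{equation}
where $\smin,\sigma>0$. There, \eqref{eq:H} is assumed with high probability. Our
upper bounds hold for every pair satisfying \eqref{eq:H}, and hence with that
same probability.

\section{Algorithmic Stability via the Scale of the Prediction}

\subsection{Warm-up: testing along an eigenvector}

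Suppose that $Ax=ax$. Then $\theta_t^\top x$ solves a scalar equation of the form
\eqref{eq:sde}, and its stationary law is that of
$\|x\|(\alpha a)^{-1/\alpha}Z$. This is a special case of Lemma~\ref{lem:law}
below, and for $d=1$ it is noted in \cite[Section~3.1]{Raj}. If also
$\hat Ax=\hat ax$ and $m_{p,\alpha}<\infty$, the mean value theorem gives
\begin{equation}\label{eq:eigen}
\begin{split}
\big|\E[f(\theta,x)-f(\hat\theta,x)]\big|
&=m_{p,\alpha}\|x\|^p\,\big|(\alpha a)^{-p/\alpha}-(\alpha\hat a)^{-p/\alpha}\big|\\
&=m_{p,\alpha}\,\frac p\alpha\cdot\frac{|a-\hat a|}{b}\cdot
\frac{\|x\|^p}{(\alpha b)^{p/\alpha}}
\end{split}
\end{equation}
for some $b$ between $a$ and $\hat a$. Under \eqref{eq:H} and for $\|x\|\le R$,
this is at most
\begin{equation}\label{eq:cstar}
c_\star(\alpha):=m_{p,\alpha}\,\frac p\alpha\cdot\frac{2\sigma}{n\smin}\cdot
\frac{R^p}{(\alpha\smin)^{p/\alpha}}.
\end{equation}
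For $d\ge2$, the two matrices may have no common eigenvector. We show next that
$c_\star(\alpha)$ is an upper bound all the same.

\subsection{Algorithmic stability in an arbitrary direction}

A linear functional of a symmetric stable vector is a multiple of $Z$ in law
\cite[Chapter~2]{ST}. This is a standard way to compute $L^p$ errors of linear
predictions; see, e.g., \cite[Proposition~4.1]{MP}. In our case the multiple is
determined by
\[
J_A(x):=\int_0^\infty\|e^{-tA}x\|^\alpha\,\rmd t .
\]

\begin{lemma}\label{lem:law}
Let $A\succeq\lambda I$ be symmetric, with $\lambda>0$. Then
$J_A(x)\le\|x\|^\alpha/(\alpha\lambda)$, the SDE \eqref{eq:sde} has a unique
stationary law, and for a sample $\theta$ from this law, $\theta^\top x$ is
distributed as $J_A(x)^{1/\alpha}Z$. In particular, for $x\ne0$,
\begin{equation}\label{eq:risk}
\E|\theta^\top x|^p=m_{p,\alpha}\,J_A(x)^{p/\alpha}.
\end{equation}
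\end{lemma}

The stationary law itself is well known \cite{SY} and is also the starting point
of \cite{Raj}. By \eqref{eq:risk}, it remains to see how $J_A(x)$ depends on $A$.

\begin{lemma}\label{lem:key}
Let $A,B\succeq\lambda I$ be symmetric, with $\lambda>0$. For every
$x\in\rset^d$,
\[
|J_A(x)-J_B(x)|\le\frac{\|A-B\|}{\lambda}\,J_B(x).
\]
\end{lemma}

For $\alpha=2$ we have $J_A(x)=x^\top A^{-1}x/2$, and the lemma is a familiar
perturbation bound for the inverse; related bounds for Lyapunov equations appear
in \cite{HK}. Our proof uses the interpolating path from Duhamel's formula for
the matrix exponential (see \cite{VL}), and differentiates the $\alpha$-th power
of the norm along it.

The factor $J_B(x)$ on the right is what makes the lemma useful. Since
$J\mapsto J^{p/\alpha}$ is steep near zero, an absolute bound on $J_A-J_B$ would
have to be combined with a lower bound on $J_B$, which involves the largest
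eigenvalue. A relative bound passes through the power
directly.\footnote{Lemma~\ref{lem:key} also avoids two steps of the
$d$-dimensional argument in \cite{Raj} that do not hold in general. One is the
identity $e^{-t\hat A}=e^{-tA}e^{t(A-\hat A)}$, which needs $A$ and $\hat A$ to
commute. The other is the bound $e^{-J_A(u)}\le e^{-\|u\|^\alpha/(\alpha\smin)}$,
for which \eqref{eq:H} gives the opposite inequality.}

To state the theorem, let $c(\alpha)$ denote the bound of \cite[Theorem~5]{Raj},
defined for $\alpha>p$ by
\[
c(\alpha):=\frac{8R^p}{\pi}\,\frac{\sigma}{n\alpha^2\smin}\,\Gamma(p+1)
\cos\Big(\frac{(p-1)\pi}{2}\Big)\Big(\frac1{\alpha\smin}\Big)^{p/\alpha}
\Gamma\Big(1-\frac p\alpha\Big).
\]
Inserting the value of $m_{p,\alpha}$ in \eqref{eq:cstar} gives
\begin{equation}\label{eq:compare}
c_\star(\alpha)=\frac\alpha2\,c(\alpha)\quad\text{if }p<\alpha,\qquad\qquad
c_\star(2)=\frac{2R^2\sigma}{n\smin^2}\quad\text{if }p=\alpha=2.
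\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$. In (i) and (ii), let $X\cong\hat X$ satisfy \eqref{eq:H}.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<2$ and $p\in[\alpha,2]$, the algorithm is not stable. Both
expected losses are infinite at every $x\neq0$, and unless $A=\hat A$, we have
$\varepsilon(X,\hat X)=\infty$ under every coupling. If $\alpha=p=2$, then
$\varepsilon(X,\hat X)\le2R^2\sigma/(n\smin^2)$.

\item If $p\in[1,\alpha)$, then
\[
\varepsilon(X,\hat X)\le\frac\alpha2\,c(\alpha)\le c(\alpha).
\]
Moreover, $c$ is increasing on $[\alpha_0,2)$ whenever $\alpha_0\in(p,2)$ and
\begin{equation}\label{eq:threshold}
\smin\ge\exp\Big(1+\frac4p-\log\alpha_0-\phi\Big(1-\frac p{\alpha_0}\Big)\Big).
\end{equation}
The same holds for $c_\star$, with $4/p$ lowered to $2/p$.

\item The bounds are tight. Fix $\kappa>1$, let $P_X$ be uniform on
$\{0,Re_1,\dots,Re_d\}$, and set $\sigma=R^2/2$ and
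$\smin=R^2/((d+1)\sqrt\kappa)$. With probability tending to one as $n\to\infty$,
an i.i.d.\ sample $X$ has the following property. Whenever $\hat X$ is obtained
by replacing a point of $X$ by a different point of the support, \eqref{eq:H}
holds and
\[
\kappa^{-2}c_\star(\alpha)\le\varepsilon(X,\hat X)\le c_\star(\alpha),
\]
simultaneously for all $1\le p<\alpha\le2$ and for $p=\alpha=2$. In particular,
$\varepsilon(X,\hat X)\ge c(\alpha)/(2\kappa^2)$ for all $p<\alpha$.
\end{enumerate}
\end{theorem}

Since $c(\alpha)\to\infty$ as $\alpha\downarrow p$, part (ii) gives the
non-monotone behavior found in \cite{Raj}: under \eqref{eq:threshold}, heavier
tails improve the bound down to $\alpha_0$, but they eventually ruin it. Since
$\kappa$ is arbitrary, part (iii) shows that no smaller multiple of $c_\star$ is
an upper bound.

The statement spells out two conditions that are implicit in \cite{Raj}. We need
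$\alpha_0>p$ for $c$ to be defined on $[\alpha_0,2)$. We need $A\ne\hat A$ for
divergence, since otherwise one may take $\theta=\hat\theta$. The proof in fact
gives divergence at every test point where the two losses have different laws. A
related one-dimensional fact, that the $p$-Wasserstein distance between the
stationary laws is infinite for $p>\alpha$, appears in \cite{RZGS}.

\paragraph{One-dimensional case ($d=1$).}
The bounds of \cite[Theorem~4]{Raj} are stated on the event that the data points
are bounded by $R$ and that $A$ and $\hat A$ exceed a given level, denoted there
by $\sigma^2$. As $|x_i^2-\tilde x_i^2|\le R^2$, condition \eqref{eq:H} then
holds with this level as $\smin$ and with $R^2$ in place of $2\sigma$. For these
values and $p<\alpha$, $c_\star(\alpha)$ is exactly the bound of that theorem,
and the threshold with $2/p$ is exactly its monotonicity condition. No separate
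proof is needed.

\paragraph{Gaussian case ($\alpha=p=2$).}
Here \cite{Raj} states the bound $2R^2\sigma/(\pi n\smin^2)$. This is the one
assertion that we do not reproduce as printed, because part (iii) with
$\kappa^2<\pi$ refutes it in every dimension. It can also be checked by hand. The
stationary law is $\mathcal N(0,A^{-1})$. Take $d=R=2\sigma=1$, $n\ge2$,
$X=(1,\dots,1)$, $\hat X=(0,1,\dots,1)$ and $\smin=1-1/n$. The expected losses at
$x=1$ differ by $1/(n-1)$, which exceeds the printed value $n/(\pi(n-1)^2)$.

\paragraph{Finite time bound.}
If both runs start at $0$ and stop at a time $T$, the upper bounds of
Theorem~\ref{thm:main} hold unchanged. One replaces $\int_0^\infty$ by $\int_0^T$
in the definition of $J_A$, and integrates \eqref{eq:pointwise} below over
$[0,T]$ only.

\section{Conclusion}

For the stable Ornstein--Uhlenbeck model of SGD, the expected loss at a test
point is a constant times a power of the single integral $J_A(x)$. A relative
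perturbation bound for this integral gives the stability bound of \cite{Raj} with
the optimal constant, and eigenvectors provide the matching examples. The
argument depends on the drift being linear, since this is what keeps the
predictions exactly stable.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

There are three sections.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item Section~\ref{ap:law} identifies the law of a prediction.
\item Section~\ref{ap:main} proves the perturbation lemma and then the theorem.
\item Section~\ref{ap:moment} recalls the moments of $Z$.
\end{itemize}
The first and the last are standard, and are included for completeness.

\section{Characterizing the Distribution of a Prediction}\label{ap:law}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
The bound on $J_A$ follows from $\|e^{-tA}\|\le e^{-\lambda t}$. The solution of
\eqref{eq:sde} is $\theta_t=e^{-tA}\theta_0+\int_0^te^{-(t-s)A}\,\rmd\Lm_s$, with
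$\theta_0$ independent of the noise. By \eqref{eq:integral},
\[
\E\big[e^{\imagi y^\top\theta_t}\big]
=\E\big[e^{\imagi(e^{-tA}y)^\top\theta_0}\big]
\exp\Big(-\int_0^t\|e^{-sA}y\|^\alpha\,\rmd s\Big)
\longrightarrow e^{-J_A(y)}\qquad(t\to\infty).
\]
The limit is continuous at $0$, so it is the characteristic function of a law,
and no other law can be stationary. This law is stationary because
\begin{equation}\label{eq:flow}
J_A(e^{-tA}y)+\int_0^t\|e^{-sA}y\|^\alpha\,\rmd s=J_A(y).
\end{equation}
Taking $y=ux$ gives $\E[e^{\imagi u\theta^\top x}]=e^{-J_A(x)|u|^\alpha}$, the
characteristic function of $J_A(x)^{1/\alpha}Z$.
\end{proof}

\section{Proofs for Least Squares in Any Dimension}\label{ap:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $x\ne0$, $t>0$ and $\Delta:=\|A-B\|$. The path
$w(s):=e^{-(t-s)A}e^{-sB}x$, $0\le s\le t$, joins $e^{-tA}x$ to $e^{-tB}x$ and
never vanishes. Its derivative is $w'(s)=e^{-(t-s)A}(A-B)e^{-sB}x$, so
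\[
\|w(s)\|\le e^{-\lambda(t-s)}\|e^{-sB}x\|,\qquad
\|w'(s)\|\le\Delta\,e^{-\lambda(t-s)}\|e^{-sB}x\|.
\]
Since $\big|\frac{\rmd}{\rmd s}\|w\|^\alpha\big|\le\alpha\|w\|^{\alpha-1}\|w'\|$
and $\alpha\ge1$, we obtain
\begin{equation}\label{eq:pointwise}
\Big|\|e^{-tA}x\|^\alpha-\|e^{-tB}x\|^\alpha\Big|
\le\Delta\int_0^t\alpha e^{-\alpha\lambda(t-s)}\,\|e^{-sB}x\|^\alpha\,\rmd s.
\end{equation}
Integrate over $t>0$ and exchange the two integrals on the right. As
$\int_s^\infty\alpha e^{-\alpha\lambda(t-s)}\,\rmd t=1/\lambda$, the right-hand
side becomes $(\Delta/\lambda)J_B(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q:=p/\alpha$. For a test point with $0<\|x\|\le R$, write $J:=J_A(x)$ and
$\hat J:=J_{\hat A}(x)$. The two datasets play symmetric roles, so we may assume
$J\ge\hat J>0$.

\medskip\noindent\emph{The upper bounds in (i) and (ii).}
Here $q\le1$ and $m_{p,\alpha}<\infty$. By \eqref{eq:H} we have
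$\|A-\hat A\|\le2\sigma/n$, so Lemma~\ref{lem:key} gives $J\le(1+\delta)\hat J$
with $\delta:=2\sigma/(n\smin)$. Lemma~\ref{lem:law} and Bernoulli's inequality
$(1+\delta)^q\le1+q\delta$ now yield
\[
\big|\E[f(\theta,x)-f(\hat\theta,x)]\big|
=m_{p,\alpha}(J^q-\hat J^q)
\le m_{p,\alpha}\,q\delta\,\hat J^q
\le m_{p,\alpha}\,q\delta\,\frac{R^p}{(\alpha\smin)^q}
=c_\star(\alpha).
\]
By \eqref{eq:compare}, this proves both bounds.

\medskip\noindent\emph{Monotonicity in (ii).}
Up to positive factors independent of $\alpha$, the functions $c_\star$ and $c$
equal $\alpha^{-k}(\alpha\smin)^{-p/\alpha}\Gamma(1-p/\alpha)$ with $k=1$ and
$k=2$, respectively. As in \cite{Raj}, we take the logarithmic derivative, which
is
\[
\frac p{\alpha^2}\Big[\log\smin+\log\alpha+\phi\Big(1-\frac p\alpha\Big)
-1-\frac{k\alpha}p\Big].
\]
The sum $\log\alpha+\phi(1-p/\alpha)$ increases with $\alpha$, and $k\alpha<2k$.
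So the bracket is positive on $[\alpha_0,2)$ as soon as
$\log\smin\ge1+2k/p-\log\alpha_0-\phi(1-p/\alpha_0)$.

\medskip\noindent\emph{Instability in (i).}
Here $m_{p,\alpha}=\infty$, so both expected losses are infinite by
\eqref{eq:risk}. The losses $U:=f(\theta,x)$ and $V:=f(\hat\theta,x)$ are
distributed as $J^q|Z|^p$ and $\hat J^q|Z|^p$. For any coupling and any $K>0$,
\[
\E(U-V)^+\ge\E\min(U,K)-\E\min(V,K)
=\E\big[\min(J^q|Z|^p,K)-\min(\hat J^q|Z|^p,K)\big].
\]
The last integrand is nonnegative. If $J>\hat J$, then letting $K\to\infty$ and
using Fatou's lemma gives $\E(U-V)^+\ge(J^q-\hat J^q)\,\E|Z|^p=\infty$.

It remains to show that $A=\hat A$ if no test point has $J\ne\hat J$. In that
case $J_A=J_{\hat A}$ on $\rset^d$, since both are homogeneous of degree
$\alpha$. The function $J_A$ is differentiable at each $y\ne0$, because the
gradient of its integrand has norm at most
$\alpha\|y\|^{\alpha-1}e^{-\alpha\smin t}$. Differentiating \eqref{eq:flow} at
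$t=0$, for $A$ and for $\hat A$, gives
\[
\nabla J_A(y)^\top Ay=\|y\|^\alpha=\nabla J_A(y)^\top\hat Ay.
\]
If $(A-\hat A)y=\mu y$, then Euler's identity for homogeneous functions gives
$0=\mu\nabla J_A(y)^\top y=\mu\alpha J_A(y)$. Hence every eigenvalue of the
symmetric matrix $A-\hat A$ is zero, and $A=\hat A$.

\medskip\noindent\emph{Tightness (iii).}
All the matrices involved are diagonal, and
$\|x_ix_i^\top-\tilde x_i\tilde x_i^\top\|=R^2=2\sigma$. By the law of large
numbers, each diagonal entry of $A$ tends to $R^2/(d+1)=\sqrt\kappa\,\smin$, and
a replacement moves it by at most $R^2/n$. So, with probability tending to one,
the diagonal entries of $A$ and of every $\hat A$ lie in $[\smin,\kappa\smin]$.
On this event \eqref{eq:H} holds, and with it the upper bound.

One of $x_i,\tilde x_i$ equals $Re_j$ for some $j$; take it as the test point. It
is an eigenvector of both $A$ and $\hat A$, and the two eigenvalues differ by
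exactly $2\sigma/n$. Thus \eqref{eq:eigen} applies with $b\le\kappa\smin$, and
\[
\varepsilon(X,\hat X)\ge\kappa^{-1-q}c_\star(\alpha)
\ge\kappa^{-2}c_\star(\alpha).\qedhere
\]
\end{proof}

\section{Useful Results}\label{ap:moment}

We recall the usual derivation of \eqref{eq:moment}; see, e.g.,
\cite[Section~1.2]{MP}. For $0<p<2$ and $z\in\rset$, one has the classical
integral
\[
|z|^p=C_p\int_0^\infty\frac{1-\cos(uz)}{u^{1+p}}\,\rmd u,\qquad
C_p:=\frac2\pi\,\Gamma(p+1)\cos\Big(\frac{(p-1)\pi}2\Big).
\]
By Tonelli's theorem,
$m_{p,\alpha}=C_p\int_0^\infty(1-e^{-u^\alpha})u^{-1-p}\,\rmd u$. If $p<\alpha$,
integration by parts and the substitution $v=u^\alpha$ show that the integral
equals $\Gamma(1-p/\alpha)/p$, which gives \eqref{eq:moment}. If $p=\alpha<2$,
the integral diverges at $0$. Hence $\E|Z|^\alpha=\infty$ for $\alpha<2$, and all
higher moments are infinite as well.

\end{document}
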